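# A SQUARE-ROOT LAW FOR GUIDANCE: HOW MANY SCALES FIT IN ONE LATENT?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In an InfoMax autoencoder, the latent code reaches the denoiser only through the input gradient of a diagonal Gaussian encoder. We ask how much information this gradient can deliver. With $k$ latents and $d$ pixels, it delivers at most $\sqrt{kd/2}$ nats per octave of signal-to-noise ratio, and suitable data attain this bound up to a factor $(d/k)^{o(1)}$. These data contain many features that become visible one after another. We determine the cost of every such sequence of onsets: windows of widths $\delta_i$ require, and can be realized in, dimension $(\max_i\delta_i^{-2}+\sum_i\delta_i^{-1})^{1+o(1)}$. One octave therefore holds $d^{1/2-o(1)}$ separate onsets, whereas independent factors in orthogonal subspaces give only $\Theta(d^{1/3})$. The same construction yields Gaussian broadcast codes with $m$ layers of secrecy and blocklength $m^{2+o(1)}$, where the exponent is optimal.

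## 1 INTRODUCTION

A representation helps a generative model only to the extent that the decoder can read it. Score-based autoencoders use a particularly economical reader. They evaluate the encoder on a noisy image, differentiate the log-likelihood of the code with respect to that image, and add the result to an unconditional denoiser (Lyo et al., 2025). The InfoMax autoencoder (IMAE) trains this system so that the improvement in denoising, integrated over noise levels, stands in for mutual information (Anonymous, 2027).

The IMAE also comes with an account of what is learned. Each generative factor has an *onset*, a signal-to-noise ratio (SNR) at which it becomes visible, and factors with distinct onsets are argued to receive distinct latents. This suggests that a latent delivers about one factor's worth of information at a time. Yet a real number can store arbitrarily many bits. How many of them can a Gaussian gradient extract, and how many distinct onsets can an image have in the first place?

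Here we answer both questions up to subpolynomial factors. The capacity of guidance is the geometric mean of the latent and image dimensions. A single latent reaches it by storing about $\sqrt d$ factors as digits and reading out each digit during its own onset. The main difficulty is to show that data with so many onsets exist, since giving each factor its own pixels stops at $d^{1/3}$. We pass this barrier with a recursive code in which many sharp transitions share the same pixels.

## 2 PRELIMINARIES

### 2.1 Denoising across Noise Levels

Let $X\in\mathbb R^d$ have finite moments of all orders. At SNR $\gamma=e^t$ we observe

$$Y_t=\gamma X+\omega(\gamma),$$

where $\omega$ is a standard Brownian motion independent of the data and their features. Given $Y_t$, noisier observations carry no further information. Write $\hat x_t=\mathbb E[X|Y_t]$, $\Sigma_t=\operatorname{Cov}(X|Y_t)$ and $\operatorname{mmse}(\gamma)=\mathbb E\operatorname{tr}\Sigma_t\le d/\gamma$. The I-MMSE relation (Guo et al., 2005) is

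$$\frac{d}{d\gamma}I(X;Y_t)=\tfrac12\operatorname{mmse}(\gamma).\tag{1}$$

For a real feature $F$ with finite moments of all orders, let $v_F=\operatorname{Cov}(X,F|Y_t)$. Bayes' rule and the filtering equation (Fujisaki et al., 1972) give

$$\nabla_y\mathbb E[F|Y_t=y]=v_F,\qquad -\frac{d}{d\gamma}\mathbb E\operatorname{Var}(F|Y_t)=\mathbb E\|v_F\|^2.\tag{2}$$

Summing over the coordinates of $X$ gives $-\operatorname{mmse}'(\gamma)=\mathbb E\operatorname{tr}\Sigma_t^2$ (see also Payaró & Palomar, 2009).

We fix a *band* $[t_-,t_+]$ of length $L$ and put $\gamma_\pm=e^{t_\pm}$. An octave has $L=\ln2$. Positive constants $c,C$ depend only on the band and may change between occurrences. The same convention applies to the constant in

$$\Lambda(n)=\exp\!\big(C\sqrt{\ln n\,\ln\ln n}\big)=n^{o(1)},$$

with $\Lambda(n)=\Lambda(16)$ for $n<16$. Mutual information is in nats and discrete entropy $H$ is in bits.

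### 2.2 Encoder Guidance

The IMAE draws $Z\in\mathbb R^k$ from a diagonal Gaussian conditioned on $X$. On noisy inputs its encoder is $q_t(z|y)=\mathcal N(z;\mu_t(y),\operatorname{diag}\sigma_t^2(y))$. As in classifier guidance (Dhariwal & Nichol, 2021), the denoiser is corrected by $g_t=\nabla_y\log q_t(Z|y)|_{y=Y_t}$. After a change of variables from noise variance to SNR, the band contributes

$$\mathcal L=\frac12\int_{\gamma_-}^{\gamma_+}\mathbb E\Big[\|X-\hat x_\theta(Y_t,t)-g_t\|^2+\beta\|g_t\|^2\Big]d\gamma\tag{3}$$

to the objective of Anonymous (2027, Eq. 21), where $\beta\ge0$. We allow arbitrary measurable networks, with $\mu_t$ and $\sigma_t$ differentiable in $y$.

### 2.3 Onsets and Critical Windows

Features of diffusion samples are often decided within short ranges of noise. Such critical windows have been bounded for mixtures and hierarchies (Li & Chen, 2024) and analysed for codes in the hypercube (Chen & Wang, 2026). Pan et al. (2026) measure the information profiles of a chain of features through Eq. 1. These works locate the windows of a given distribution. Our question is which collections of windows can occur in a given dimension.

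### 2.4 Layered Secrecy

A feature that is invisible at one SNR and decodable at another is a wiretap message (Wyner, 1975). The closest earlier work therefore concerns broadcast with layered secrecy. Zou et al. (2014) find its capacity region, and del Olmo & Fonollosa (2016) give polar codes for related models. Both fix the number of receivers as the blocklength grows. Yang et al. (2019) give finite-blocklength bounds for one layer. We need many layers, vanishing SNR gaps and as little as one bit per layer.

Our basic step is the known combination of Slepian–Wolf coding with privacy amplification (Renes & Renner, 2011; Yassaee et al., 2014). Its iteration is modelled on polar codes with large kernels (Arıkan, 2009; Guruswami et al., 2020). Those codes approach the capacity of one channel, whereas we use the iteration to place transitions at many prescribed SNRs.

## 3 THE CAPACITY OF GUIDANCE

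**Guided information** Without a latent, the best value of Eq. 3 is $\mathcal L_0=\frac12\int_{\gamma_-}^{\gamma_+}\operatorname{mmse}(\gamma)\,d\gamma$. We call

$$G=(1+\beta)(\mathcal L_0-\mathcal L)$$

the *guided information*. The normalization is chosen so that

$$G\le I(Z;Y_{t_+})-I(Z;Y_{t_-}),\tag{4}$$

with equality for the best unconstrained guidance field (Appx. A.1). Even for $k=1$, the right side can be of order $d$, since $Z$ can list all the pixels of a binary image. The Gaussian form imposes a different limit.

**Theorem 3.1** (Square-root law). *Let $1\le k\le d$ and $\beta\ge0$.*

*(i) For every data distribution, encoder and denoiser,*
$$G\le\sqrt{(e^L-1)\,kd/2}.$$
*If $X$ is log-concave, then also $G\le kL$.*

*(ii) There are a distribution on $[-1,1]^d$ and an encoder with input-independent variances such that, with the optimal unconditional denoiser,*
$$G\ge\sqrt{kd}\,/\,\Lambda(d/k).$$

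The proofs are in Appx. A.1 and A.4. Part (i) holds because, given the noisy image, guidance lies in a subspace of dimension at most $2k$. It can therefore exploit only the leading eigenvalues of $\Sigma_t$, and Eq. 2 bounds their integrated squares. For $k=8$ and $d=4096$, the dSprites configuration of the IMAE, the bound is 128 nats per octave. An image of that size can reveal about 1420.

To approach the bound, the posterior must have a few very uncertain directions at most noise levels. Each such direction is resolved quickly, so another must keep taking its place. This requires a long sequence of sharp onsets.

### 3.1 Multiscale Packing

We use a finite version of the notion of onset in Anonymous (2027).

**Definition 3.1** (Onsets). Binary features $U_1,\dots,U_N$ of $X$ *follow* the windows $[a_i,b_i]$ with tolerance $\varepsilon$ if, for every $i$,

$$H(U_i\mid Y_{a_i},U_{-i})\ge1-\varepsilon,\qquad H(U_i\mid Y_{b_i})\le\varepsilon.$$

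Here $U_{-i}$ denotes the other features. Conditioning on them prevents the same information from being counted twice, and makes no difference when the posterior over features factorizes. Windows may overlap or coincide.

**Theorem 3.2** (The dimension of a list of onsets). *Take finitely many windows in the band, of widths $\delta_i>0$, and put*
$$D=\max_i\delta_i^{-2}+\sum_i\delta_i^{-1}.$$

*(i) If features of some $X\in\mathbb R^d$ follow these windows with tolerance $1/4$, then every $\delta_i\ge1/(5\sqrt d)$, and $D\le Cd\ln(2d)$.*

*(ii) For every $n\ge\max(D,16)$, the windows can be followed with tolerance $1/n$ in dimension $d\le D\Lambda(n)$. One can take $X_l=\lambda_l(-1)^{u_l}$, with fixed $\lambda_l\in(0,1]$ and $u$ uniform on an affine subspace of $\mathbb F_2^d$. The features are parities of $u$ and are independent fair bits.*

The proofs are in Appx. A.2 and A.3. A lone onset of width $\delta$ costs about $\delta^{-2}$ dimensions. The theorem says that this cost is paid only once, and that each further onset of that width costs about $\delta^{-1}$.

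The saving arises as follows. With about $K^2$ independent copies of a feature, we can resolve a change of $1/K$ in its conditional entropy, and so narrow its window by a factor $K$. Across the narrow window, the copies together lose about $K$ bits of entropy. Sharpening one feature therefore produces $K$ features at no extra cost. In the next round, these can be sharpened towards $K$ different subwindows. Each round multiplies the number of onsets by $K$ and the dimension by roughly $K^2$.

## 4 CONSEQUENCES

### 4.1 The Number of Scales

Let $M(d)$ be the largest number of windows in the band, with disjoint interiors, that can be followed with tolerance $1/4$ in dimension $d$. Call a model *split* if $X=\sum_iX^{(i)}$, the summands lie in mutually orthogonal subspaces, and the pairs $(X^{(i)},U_i)$ are independent.

**Corollary 4.1.** *For large $d$, the following bounds hold.*

| Data | Number of separate onsets |
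|---|---|
| Log-concave | $M(d)\le16L/5$ |
| Split | $c\,d^{1/3}\le M(d)\le(25L^2d)^{1/3}$ |
| Arbitrary | $\sqrt d/\Lambda(d)\le M(d)\le5L\sqrt d$ |

*The last lower bound is attained by features whose conditional total correlation given $Y_t$ is at most $d^{-1/2}$ bits for every $t$.*

The proof is in Appx. A.5. A posterior can thus be almost factorized at every noise level while having polynomially more scales than any split model.

### 4.2 Scale Separation Can Reward Entanglement

For large $d/k$, the data in Theorem 3.1(ii) consist of $k$ independent parts. Each part has $m=(d/k)^{1/2-o(1)}$ independent binary factors with disjoint onsets. An encoder that gives each latent a single factor has $G\le k\ln2$ by Eq. 4. Our encoder mixes $m$ factors in every latent and has $G\ge km/10$. The band objective prefers the mixed code for every $\beta$.

This does not contradict the disentanglement theorem of Anonymous (2027), which assumes a smooth, weakly nonlinear generator. It shows that when latents are scarce, distinct onsets can also let factors take turns using one latent.

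### 4.3 Short Codes for Layered Secrecy

Place $m+1$ receivers at equally spaced log-SNRs across the band. Each receiver after the first must decode $s\ge1$ more bits than its predecessor, and these bits must be secret from all weaker receivers. Here $D\asymp sm^2$. Apply Theorem 3.2 with $n=\max(D,16)^2$. By the chain rule, each receiver's total leakage and decoding equivocation are at most $sm/n$ bits. Together with part (i), this shows that the optimal blocklength is

$$(sm^2)^{1+o(1)}\qquad\text{as }sm^2\to\infty.$$

By Corollary 4.1, using a separate wiretap code for each layer needs length at least of order $m^3$, however good the codes are. We know of no earlier construction with a smaller exponent for $s=1$.

## 5 DISCUSSION

Guidance by a Gaussian encoder has its own capacity, which larger networks and higher latent precision cannot raise. Per octave, it is $O(k)$ for log-concave data and essentially $\sqrt{kd}$ for the most favourable data.

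Our results determine exponents and leave the factor $\Lambda$ unresolved. The extremal distributions are codes, and their encoder uses exact posterior means. We do not claim that natural images approach the bound or that training finds this encoder. It also remains open whether $M(d)=o(\sqrt d)$.

## AI USE AND REPRODUCIBILITY STATEMENT

The text and proofs were produced by an AI model. No experiments were run. The appendix contains the proofs.

## A APPENDIX

Let $U$ be a bit, let $\xi=(-1)^U$, and let $p_e$ be the least error probability in guessing $U$ from a variable $T$. The binary entropy function satisfies $2\min(p,1-p)\le4p(1-p)\le H_b(p)\le\sqrt{4p(1-p)}$. With Jensen's inequality, this gives

$$2p_e\le H(U|T)\le H_b(p_e)\le2\sqrt{p_e},\qquad H(U|T)^2\le\mathbb E\operatorname{Var}(\xi|T)\le H(U|T).\tag{5}$$

### A.1 Upper Bounds on Guided Information

We prove Eq. 4 and Theorem 3.1(i), and may assume $\mathcal L<\infty$. Condition on $Y_t$ and put $\tilde X=X-\hat x_t$ and $\tilde g=g_t-\mathbb E[g_t|Y_t]$. Centering decreases both terms in Eq. 3. The conditional loss is therefore at least

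$$\operatorname{tr}\Sigma_t-\mathbb E\big[\,2\tilde X\cdot\tilde g-(1+\beta)\|\tilde g\|^2\mid Y_t\big],\tag{6}$$

with equality when $\hat x_\theta=\hat x_t$ and $g_t$ is centered. For any vector $w$,

$$2w\cdot\tilde g-(1+\beta)\|\tilde g\|^2\le\|w\|^2/(1+\beta).$$

In Eq. 6 we may replace $\tilde X$ by $w=\mathbb E[\tilde X|Y_t,Z]$. This gives $G\le\frac12\int\mathbb E\|w\|^2d\gamma$, which is Eq. 4 by Eq. 1 and its version conditional on $Z$. The unconstrained field $w/(1+\beta)$ gives equality.

For a Gaussian encoder, every value of $g_t$ lies in the span of the $2k$ vectors $\nabla\mu_{t,i}(Y_t)$ and $\nabla\sigma_{t,i}(Y_t)$. Let $\Pi$ be the orthogonal projection onto this span. We may then replace $\tilde X$ by $\Pi\tilde X$, so

$$G\le\frac12\int_{\gamma_-}^{\gamma_+}\mathbb E\operatorname{tr}(\Pi\Sigma_t)\,d\gamma\le\frac12\Big(2k(\gamma_+-\gamma_-)\int_{\gamma_-}^{\gamma_+}\mathbb E\operatorname{tr}\Sigma_t^2\,d\gamma\Big)^{1/2}.$$

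The last integral is at most $\operatorname{mmse}(\gamma_-)\le d/\gamma_-$, which proves the general bound.

For log-concave $X$, the posterior is $\gamma$-strongly log-concave on its affine support. Hence $\Sigma_t\preceq I/\gamma$ (Brascamp & Lieb, 1976), so $\operatorname{tr}(\Pi\Sigma_t)\le2k/\gamma$ and $G\le kL$. □

### A.2 The Dimension Required by Onsets

The next two lemmas prove Theorem 3.2(i). In both, the tolerance is $1/4$.

**Lemma A.1** (Resolution). *Every window has width $\delta\ge1/(5\sqrt d)$.*

*Proof.* Rescale the observations to $X+e^{-t/2}\epsilon$, with $\epsilon$ standard Gaussian. By Eq. 5, some rule guesses the feature with error at most $1/8$ at the right endpoint. At the left endpoint the same rule has error at least $1/5$, because $H_b(1/5)<3/4$. The two noise laws therefore differ by at least $3/40$ in total variation.

The KL divergence of the narrower law from the wider one is $\frac d2(e^{-\delta}-1+\delta)\le d\delta^2/4$. Pinsker's inequality gives $3/40\le\delta\sqrt{d/8}$, which implies the claim. □

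**Lemma A.2** (Budget). $\sum_i\delta_i^{-1}\le Cd\ln(2d)$.

*Proof.* Let $S$ index features whose SNR windows $[e^{a_i},e^{b_i}]$ lie in $[\gamma,\gamma+\tau]$. Let $Y$ be the observation at SNR $\gamma$. Let $A,A'$ be its increments over the next two SNR intervals of length $\tau$. Each of $(Y,A)$ and $(Y,A')$ is equivalent to an observation at SNR $\gamma+\tau$. By the chain rule,

$$H(U_S|Y)\ge\tfrac34|S|,\qquad H(U_S|Y,A)=H(U_S|Y,A')\le\tfrac14|S|.$$

A standard argument from secret sharing (cf. Csirmaz, 1997) now gives

$$I(A;A'|Y)\ge I(A;U_S|Y)-I(A;U_S|Y,A')\ge\tfrac14|S|\ln2.$$

The increments are independent given $(X,Y)$. Thus Eq. 1 and the monotonicity of mmse give

$$I(A;A'|Y)=I(X;A'|Y)-I(X;A'|Y,A)\le\frac\tau2\big[\operatorname{mmse}(\gamma)-\operatorname{mmse}(\gamma+2\tau)\big].$$

Hence $|S|\le3\tau[\operatorname{mmse}(\gamma)-\operatorname{mmse}(\gamma+2\tau)]$.

Now consider the windows whose SNR length lies in $(\tau/4,\tau/2]$. Each is contained in $[\gamma,\gamma+\tau]$ for some $\gamma=\gamma_-+j\tau/2$ with integer $j\ge0$. Summing over $j$ and telescoping shows that there are at most $12\tau d/\gamma_-$ of them. Each has $\delta_i^{-1}\le4\gamma_+/\tau$, so together they contribute at most $48e^Ld$ to the sum. By Lemma A.1, all SNR lengths lie between $\gamma_-/(5\sqrt d)$ and $\gamma_+$. Therefore $C\ln(2d)$ dyadic values of $\tau$ cover all windows. □

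### A.3 Constructing Prescribed Onsets

**Setup.** A *linear source* consists of a uniform vector $u\in\mathbb F_2^d$ and an independent random seed. The seed determines amplitudes $\lambda_l>0$, a binary matrix $P$, and $N$ linear forms. The image is $X_l=\lambda_l(-1)^{u_l}$, and the features $U_i$ are the values of the forms at $u$. The *record* $W$ consists of the seed and $Pu$.

Until the final step the record is public: we add $W$ to both conditionings in Definition 3.1. Define the nonincreasing *entropy profiles*

$$\varphi_i(t)=H(U_i\mid W,U_{<i},Y_t),\qquad t\in\mathbb R.$$

If the source follows the windows $[a_i,b_i]$ with tolerance $\varepsilon$, then $\varphi_i(a_i)\ge1-\varepsilon$ and $\varphi_i(b_i)\le\varepsilon$. Discarding features preserves the tolerance. A list of windows is *sorted* if both endpoints are nondecreasing in $i$.

**Proof sketch.** *Step 1 (spreading).* A random change of contrast makes each profile fall steadily throughout its window (Lemma A.3). *Step 2 (sharpening).* Hashing many copies turns the fall over any chosen subwindow into several new features (Lemma A.4). *Step 3 (iteration).* We alternate these steps along a $K$-ary subdivision of the band, and then fix the record.

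**Lemma A.3** (Spreading). *Suppose a linear source follows windows $[a_i,b_i]$ of common width $w$ with tolerance $1/4$. Multiply $X$ by $e^{s/2}$, where $s$ is independent and uniform on $[-w,w]$, and add $s$ to the seed. Then the new profiles satisfy*

$$\bar\varphi_i(a)-\bar\varphi_i(b)\ge\frac{b-a}{4w}\qquad\text{whenever }[a,b]\subseteq[a_i,b_i].$$

*Proof.* The multiplication shifts log-SNR by $s$, so $\bar\varphi_i(t)=\frac1{2w}\int_{t-w}^{t+w}\varphi_i$. Consequently,

$$\bar\varphi_i(a)-\bar\varphi_i(b)=\frac1{2w}\int_a^b\big[\varphi_i(t-w)-\varphi_i(t+w)\big]dt.$$

Since $t-w\le a_i$ and $t+w\ge b_i$, the integrand is at least $1/2$. □

**Lemma A.4** (Sharpening). *Let a linear source of dimension $d$ and sorted windows $[a_i,b_i]$, $i\le N$, satisfy $\varphi_i(a_i)-\varphi_i(b_i)\ge\Delta>0$. Let $0<\varepsilon\le1/4$, and let $K,B$ be positive integers with*

$$B\ge C_0\big(K/\Delta+\Delta^{-2}\ln(N/\varepsilon)\big),$$

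*where $C_0$ is a universal constant. Then some linear source of dimension $Bd$, with the same range of amplitudes, follows with tolerance $\varepsilon$ the list in which each window appears $K$ times.*

*Proof.* Concatenate $B$ independent copies of the source. Let $V_i\in\mathbb F_2^B$ collect their $i$-th features. Let $T_i(t)$ consist of all their records, $V_{<i}$, and the concatenated observation $Y_t$.

The variable $-\log_2\Pr(V_i|T_i(t))$ is a sum of $B$ independent nonnegative terms of mean $\varphi_i(t)$. Each term concerns one bit, so it exceeds $x$ with probability at most $2^{1-x}$. Since $\Delta\le1$, Bernstein's inequality for subexponential variables gives a universal $c_0>0$ such that

$$\Pr\big(\,|-\log_2\Pr(V_i|T_i(t))-B\varphi_i(t)|>B\Delta/6\,\big)\le2e^{-c_0B\Delta^2}.\tag{7}$$

Put $r_i=\lceil B(\varphi_i(b_i)+\Delta/3)\rceil$. For large $C_0$ we have $K+1\le B\Delta/3$, and hence

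$$r_i+K\le B(\varphi_i(a_i)-\Delta/3).\tag{8}$$

Add independent uniform binary matrices $A_i$ of size $r_i\times B$ and $A_i'$ of size $K\times B$ to the seed. Add the vectors $A_iV_i$ to the record. The new features are the coordinates of the vectors $A_i'V_i$. This is again a linear source. Write $\theta=2e^{-c_0B\Delta^2}+2^{-B\Delta/12}$.

*Decoding.* Given $T_j(b_j)$, list the values of $V_j$ with conditional probability at least $2^{-B(\varphi_j(b_j)+\Delta/6)}$. The list has at most $2^{B(\varphi_j(b_j)+\Delta/6)}$ entries, and Eq. 7 bounds the probability that it omits $V_j$. Each wrong entry has the same image under $A_j$ as $V_j$ with probability $2^{-r_j}$. Thus $(T_j(b_j),A_j,A_jV_j)$ determines $V_j$ with error at most $\theta$.

Because the windows are sorted, the new record and $Y_{b_i}$ allow $V_1,\dots,V_i$ to be decoded in turn, with total error at most $N\theta$. By Eq. 5, each coordinate of $A_i'V_i$ has conditional entropy at most $2\sqrt{N\theta}$ at $b_i$.

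*Hiding.* We use the leftover hash lemma (Impagliazzo et al., 1989) in the following form. Suppose a subprobability measure has all its atoms at most $2^{-h}$. Then its image under a uniform linear map to $\mathbb F_2^r$ has expected $\ell^1$ distance at most $2^{(r-h)/2}$ from the uniform measure of the same mass.

Given $T_j(a_j)$, discard the values of $V_j$ with conditional probability above $2^{-B(\varphi_j(a_j)-\Delta/6)}$. Eq. 7 bounds the expected discarded mass. By Eq. 8 and the hash lemma, $O_j=(A_jV_j,A_j'V_j)$ is within total variation $\theta$ of being uniform and independent of $T_j(a_j)$ and all the matrices. Adding noise extends this to $T_j(t)$ for every $t\le a_j$.

Fix $i$ and set $t=a_i$. Let $R$ consist of the old records, all the matrices and $Y_t$. For $j\ge i$ we have $t\le a_j$, and $(R,O_{<j})$ is a function of $T_j(t)$ and the matrices. We may therefore replace $O_N,O_{N-1},\dots,O_i$, in that order, by independent uniform strings. Each replacement changes the law of $(R,O_1,\dots,O_N)$ by at most $\theta$.

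It follows that a coordinate of $A_i'V_i$ can be guessed from $Y_{a_i}$, the entire new record and all other new features with probability at most $\frac12+N\theta$. By Eq. 5, its conditional entropy is at least $1-2N\theta$.

For large $C_0$ we have $N\theta\le\varepsilon^2/4$, which gives both required inequalities. □

**Assembling Theorem 3.2(ii).** Let $N$ be the number of windows, so that $N\le LD\le Ln$. Put

$$K=\big\lceil e^{\sqrt{\ln n\ln\ln n}}\big\rceil,\qquad\varepsilon=\frac1{2Nn}.$$

The *cells of level $r$* are the $K^r$ equal subintervals of the band. Let $\ell_i\ge1$ be the least level with $LK^{-\ell_i}\le\delta_i/2$. Then window $i$ contains a cell of level $\ell_i$, and

$$K^{\ell_i}\le2KL/\delta_i.\tag{9}$$

Replace each window by such a cell, which only strengthens the requirement. We build an independent source for each level $\ell$ that occurs, and concatenate these sources.

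*Planning.* Let $\mathcal S_\ell$ be the sorted list of required cells of level $\ell$, with repetitions. For $r=\ell,\dots,1$, divide the repetitions of each cell in $\mathcal S_r$ into as few batches of size at most $K$ as possible. For each batch, from left to right, put one copy of its parent cell into $\mathcal S_{r-1}$. The lengths $N_r$ of these lists satisfy $N_{r-1}\le N_r$ and $N_{r-1}\le N_r/K+K^r$. Dividing the second inequality by $K^{r-1}$ and summing gives

$$N_0\le N_\ell K^{-\ell}+\ell K.\tag{10}$$

*Building.* Start from $N_0$ independent pixels with values $\pm e^{-L/2}$, with their signs as features and an empty record. The mmse of such a pixel is positive and continuous on the band. By Eq. 1, each profile therefore falls by at least $c/K$ across every cell of level 1. Assign one pixel to each batch of $\mathcal S_1$, apply Lemma A.4 to the cells of these batches, and discard surplus features. The result follows $\mathcal S_1$ with tolerance $\varepsilon$.

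Suppose we have a source following $\mathcal S_r$, where $1\le r<\ell$. Its features correspond, in order, to the batches of $\mathcal S_{r+1}$. Apply Lemma A.3 with $w=LK^{-r}$. Each profile then falls by at least $1/(4K)$ across the cell of its batch. These cells are sorted, so Lemma A.4 gives a source following $\mathcal S_{r+1}$ with tolerance $\varepsilon$. Errors do not accumulate, because each round needs only tolerance $1/4$ from the previous one.

*Counting.* The amplitudes grow by a total factor at most $\exp(\frac L2\sum_{r\ge1}K^{-r})\le e^{L/2}$, so they remain at most 1. In every round we can take $B\le CK^2\ln n$. By Eq. 10, the source for level $\ell$ has dimension at most

$$\big(N_\ell K^\ell+\ell K^{2\ell+1}\big)(C\ln n)^\ell.$$

Let $\ell_*=\max_i\ell_i$. Summing over levels and using Eq. 9 bounds the total dimension by

$$C\,\ell_*K^3(C\ln n)^{\ell_*}D.$$

Since $\delta_i^{-1}\le\sqrt n$, we have $\ell_*\le1+\ln(2L\sqrt n)/\ln K$. With our choice of $K$, the total is at most $D\Lambda(n)$.

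*Fixing the record.* The nonnegative quantity

$$\sum_i\big[1-H(U_i|Y_{a_i},U_{-i},W=w)+H(U_i|Y_{b_i},W=w)\big]$$

has mean at most $2N\varepsilon=1/n$ over the record. Condition on a value for which it is at most $1/n$. The amplitudes are now fixed, $u$ is uniform on an affine subspace, and Definition 3.1 holds without side information.

The feature vector is uniform on an affine subspace of $\mathbb F_2^N$. No feature is determined by the others, so this subspace is all of $\mathbb F_2^N$. The features are therefore independent and fair. □

### A.4 Reading Many Onsets from One Latent

We store the factors as the digits of a real number. A mistake in an early digit is exponentially costly when a later digit is being read, so early digits must become exponentially reliable. This link between digit expansions and "anytime" reliability is taken from Sahai & Mitter (2006), with SNR in place of time.

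**Lemma A.5** (Increasing reliability). *Let $m$ be large, $n=m^{24}$ and $t_j=t_-+jL/m$. There is an $X\in[-1,1]^{d_0}$, with $d_0\le m^2\Lambda(m)$, that determines independent fair signs $\xi_1,\dots,\xi_m$ such that:*

*(a) $H(\xi_j|Y_{t_{j-1}},\xi_{-j})\ge1-2m/n$ for every $j$;*

*(b) for $1\le i<j\le m+1$, the sign $\xi_i$ can be guessed from $Y_{t_{j-1}}$ with error at most $(4/n)^{(j-i)/4}$.*

*Proof.* For each $0\le r\le\lfloor\log_2m\rfloor$, apply Theorem 3.2(ii) on the band $[t_-,t_-+2L]$ to the windows

$$[t_{j-1},\ t_{j-1}+2^rL/m],\qquad j=1,\dots,m.$$

Here $D\le Cm^22^{-r}$. We obtain a code with tolerance $1/n$ and dimension at most $m^22^{-r}\Lambda(m)$.

Draw $\xi$ uniformly. Given $\xi$, independently draw $2^r$ blocks from the $r$-th code, for every $r$, each conditioned to have feature signs $\xi$. Let $X$ be their concatenation. It has at most $2m$ blocks and the stated dimension.

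The noisy blocks are independent given $\xi$. Given $\xi_{-j}$, their joint information about $\xi_j$ is therefore at most the sum of their separate informations. At $t_{j-1}$ each contributes at most $1/n$ bits, which proves (a).

Say that a block *fails* for feature $i$ if, at the end of that feature's window, the block's posterior gives the true value probability at most $1/2$. Markov's inequality, applied to the negative log-posterior, bounds the probability of failure by $1/n$. This probability is the same for every codeword. Indeed, translating $u$ within its affine subspace flips a fixed set of signs in $X$. Flipping the same signs in the noise preserves its law and translates the posterior.

For (b), choose $r$ with $2^r\le j-i<2^{r+1}$. In the $r$-th code, the window of $\xi_i$ ends by $t_{j-1}$. Take a majority vote over the $R=2^r$ blocks of this code. Given $\xi$, they fail independently, each with probability at most $1/n$. The error is thus at most $2^Rn^{-R/2}\le(4/n)^{(j-i)/4}$. □

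**Assembling Theorem 3.1(ii).** First let $k=1$, and take the data of Lemma A.5. The clean encoder is

$$Z=\sum_{i=1}^m4^{-i}\xi_i+4^{-m-1}\zeta,\qquad\zeta\sim\mathcal N(0,1).$$

For $t\in[t_{j-1},t_j)$, use the denoiser $\hat x_t$ and the noisy encoder

$$\mu_t(y)=\mathbb E[Z|Y_t=y],\qquad\sigma_t^2=4(1+\beta)16^{-j}.$$

Put $v=\operatorname{Cov}(X,4^jZ|Y_t)$ and $V=\operatorname{Var}(4^jZ|Y_t)$. By Eq. 2, the guidance is $g_t=4^j(Z-\mu_t)\,v/(4(1+\beta))$. It is centered, so Eq. 6 gives

$$G=\frac12\int_{\gamma_-}^{\gamma_+}\mathbb E\Big[\|v\|^2\Big(\frac12-\frac V{16}\Big)\Big]d\gamma.\tag{11}$$

*Earlier digits are known.* Let $F_j=\sum_{i<j}4^{j-i}\xi_i$ and $\eta=(4/n)^{1/16}=O(m^{-3/2})$. By Lemma A.5(b), there is an estimate $\hat F_j$ based on $Y_{t_{j-1}}$ with

$$\|F_j-\hat F_j\|_{L^4}\le\sum_{i<j}4^{j-i}\cdot2\eta^{j-i}\le16\eta.\tag{12}$$

Hence $V'=\operatorname{Var}(F_j|Y_t)$ satisfies $\|V'\|_{L^2}\le(16\eta)^2=O(m^{-3})$ for all $t\ge t_{j-1}$.

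The remaining digits of $4^jZ$ have absolute sum at most $4/3$, and its independent Gaussian term has variance at most $1/16$. Therefore $V\le4+2V'$. Cauchy–Schwarz gives $\|v\|^2\le V\operatorname{tr}\Sigma_t\le d_0V$, so uniformly in $t$,

$$\mathbb E\big[\|v\|^2V'\big]\le d_0\,\mathbb E[(4+2V')V']=O(d_0m^{-3})=o(1).$$

Substituting into Eq. 11 yields

$$G\ge\frac18\int_{\gamma_-}^{\gamma_+}\mathbb E\|v\|^2d\gamma-o(1).\tag{13}$$

*Each digit contributes a constant.* By Eq. 2, the integral over the $j$-th window equals the decrease of $\mathbb E\operatorname{Var}(4^jZ|Y_t)$ across that window. The Gaussian term contributes equally at both ends, so we omit it.

At $t_{j-1}$, conditioning further on $\xi_{-j}$ and using Lemma A.5(a) with Eq. 5 shows that the expected variance is at least $(1-2m/n)^2$. At $t_j$, the digits sum to $F_{j+1}/4$ plus a tail of absolute value at most $1/3$. By Eq. 12, the expected variance is then at most $(1/3+4\eta)^2$.

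Each window thus contributes at least $8/9-o(1)$, uniformly in $j$. Eq. 13 gives $G\ge m/10$ for large $m$.

*Several latents.* If $d/k$ is large, take $m=\lfloor\sqrt{d/k}/\Lambda(d/k)\rfloor$, with the constant in $\Lambda$ large enough that $d_0\le\lfloor d/k\rfloor$. Use $k$ independent copies of the construction, one for each latent, and set unused pixels to zero. Both $\mathcal L$ and $\mathcal L_0$ add over copies, so $G\ge km/10$.

If $d/k$ is bounded, let each copy be a single pixel $X=\xi_1$, with the encoder above for $m=1$. Then $V\le4$ and $v\ne0$. Eq. 11 gives a positive constant per copy, so $G\ge ck$. Enlarging the constant in $\Lambda$ covers both cases. □

### A.5 Proof of Corollary 4.1

*Log-concave data.* For a sign feature $\xi$, the bound $\Sigma_t\preceq I/\gamma$ gives $\|v_\xi\|^2\le1/\gamma$. By Eq. 2, $\mathbb E\operatorname{Var}(\xi|Y_t)$ falls by at most $\delta$ across a window of width $\delta$. By Eq. 5, it must fall by at least $9/16-1/4$. Thus every window has width at least $5/16$.

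*Split data.* The posterior of $U_i$ depends only on the observation in the $i$-th subspace. By Lemma A.1, that subspace has dimension at least $1/(25\delta_i^2)$. Since $\sum_i\delta_i\le L$, convexity gives $d\ge M^3/(25L^2)$.

Conversely, for each of $M$ equal windows, apply Lemma A.4 to a single pixel with $N=K=1$, $\varepsilon=1/8$ and $\Delta=c/M$. Fixing the record as in Appx. A.3 gives tolerance $1/4$ in dimension $CM^2$. Independent blocks for the $M$ windows use $CM^3$ dimensions.

*Arbitrary data.* The upper bound follows from Lemma A.1. For the lower bound, apply Theorem 3.2(ii) with $n=d$ to $M=\lfloor\sqrt d/\Lambda(d)\rfloor$ equal windows, and pad the image with zeros.

Finally, at any $t$ at most one feature has $t$ in the interior of its window. Order that feature first, and write the conditional total correlation as

$$\sum_i\big[H(U_i|Y_t)-H(U_i|Y_t,U_{<i})\big].$$

The term of that feature vanishes. Every other feature is either decoded or hidden with tolerance $1/d$, so its term is at most $1/d$. The sum is at most $M/d\le d^{-1/2}$. □
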